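\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}
\title{Simulating Events of Unknown Probabilities\\ from Bounds That Cross}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $s\in[0,1]$ be unknown, and suppose we can run independent copies of an
increasing random sequence $L_n\ge0$ and a decreasing random sequence $U_n\le1$
whose expectations tend to $s$. \L atuszy\'nski, Kosmidis, Papaspiliopoulos and
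Roberts simulate an event of probability $s$ from one copy when $L_n\le U_n$. We
show that this ordering can be dropped, and we find the price. Suppose the bounds
cross with positive probability, and let $d_n$ be the expected positive part of the
average of $n$ copies of the limiting gap $U_\infty-L_\infty$. We give an exact
algorithm whose number of copies $K$ satisfies $\PP(K>n)\sim d_n$, provided
$\E(U_n-L_n)=o(n^{-1/2})$. Conversely, every black box algorithm that is exact for
all inputs has $\limsup\PP(K>n)/d_n\ge1$ and $\E\sqrt K=\infty$ at \emph{every}
input law with crossing bounds. We apply the results to procedures that may not
halt, to exact sampling from normalized importance weights with no known bound, and
to martingale bounds in either direction of time.
\end{abstract}

\section{Introduction}\label{sec_intro}

Suppose that we need a coin with an unknown probability $s$ of heads, and that $s$
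can be approached by simulation from below and from above. The standard tools for
this task are due to \L atuszy\'nski, Kosmidis, Papaspiliopoulos and Roberts
\cite{LKPR}. They obtain an $s$-coin from an unbiased estimator with values in
$[0,1]$. More generally, they obtain one from random bounds $L_n$ and $U_n$ whose
expectations converge to $s$, and which are either monotone or reverse time super-
and submartingales. The best known use of these tools is the Bernoulli factory, where
the inputs are $p$-coins and $s=f(p)$; see \cite{KO}, \cite{NP}, \cite{HNP},
\cite{Huber} and \cite{KKLS}. For inputs of unbounded range there are strong negative
results. For example, real valued unbiased estimators of a positive number cannot in
general be turned into a nonnegative one \cite{JT}.

The bounds in \cite{LKPR} have to be coupled so that $L_n\le U_n$ almost surely.
This fails when they come from unrelated computations. Think of two procedures, of
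which one halts with probability $s$ and the other with probability $1-s$. Or think
of nonnegative unbiased estimators of $s$ and of $1-s$, with no known upper bound on
either. We ask whether an $s$-coin can still be simulated from independent copies of
such inputs, and how many copies it takes.

In Section~\ref{sec_theory} we show that it can. The algorithm starts copies one
after another and advances them in turn. It stops when the gaps $U-L$ of the first
$k$ copies, for some $k$, add up to less than a single uniform variable. It outputs
$1$ if the last bound to move was a lower bound and $0$ otherwise. No rate of
convergence and no moment beyond the first is needed (Theorem~\ref{thm_valid}). Let
$D^1,D^2,\dots$ be the limiting gaps of the copies and put
\begin{equation}\label{eq_dn}
d_0=1,\qquad d_n=\E\Big(\frac{D^1+\dots+D^n}{n}\Big)^{+}.
\end{equation}
For a pair of unbiased estimators, more than $n$ copies are used with probability
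exactly $d_n$. For crossing sequences with $\E(U_n-L_n)=o(n^{-1/2})$ this
probability is $(1+o(1))d_n$. If the limiting gap has variance
$\sigma^2\in(0,\infty)$, then $d_n\sim\sigma/\sqrt{2\pi n}$.

Our main result, in Section~\ref{sec_lower}, is that this heavy tail cannot be
improved, not even in its constant. Take any algorithm that is exact for all inputs,
and let $K$ be the number of copies it uses. At every input law under which the
bounds cross with positive probability,
\begin{equation}\label{eq_intro}
\sum_{n\ge0}z^n\,\PP(K>n)\;\ge\;(1-o(1))\sum_{n\ge0}z^nd_n
\qquad\textrm{as } z\nearrow1 .
\end{equation}
The error term is explicit. It is zero, for every $z\in(0,1)$, when the limiting gap
is integer valued (Theorem~\ref{thm_lower}). It follows that
$\limsup\PP(K>n)/d_n\ge1$ and $\E\sqrt K=\infty$. The algorithm may be tuned to the
law in question, and the result persists if all bounds are promised to lie in
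$[0,1]$. Inequality (\ref{eq_intro}) is an average over $n$. For finite $\sigma$ we
also prove a bound at every large $n$, which is weaker by a factor of order
$\sqrt{\log n}$. We do not know whether this factor can be removed.

The closest earlier work is on \emph{extra head schemes}. These are random shifts of
a two-sided sequence of coins of known bias that put a head at the origin and leave
the other coins iid. The stopping rule of our Algorithm~\ref{alg_1} is the rule of
Liggett \cite{Liggett}, in the randomized form of Holroyd and Peres
\cite[Proposition~6]{HP}, and our validity proof is a version of their mass transport
argument. Algorithm~\ref{alg_2} extends the rule to quantities that are never known
exactly. Liggett showed that extra head schemes on $\mathbf Z$ have an infinite
moment of order $1/2$. M\"orters and Redl \cite{MR} showed, under an integrality
condition, that his rule minimizes all concave moments among nonnegative shifts.
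These lower bounds rely on reproducing the whole sequence. They do not apply to an
algorithm that returns one bit, a task which is trivial when the law is known. Our
bound comes instead from the requirement of exactness at other laws. Its proof
combines a perturbation of the kind used in \cite{JT} with an exponential change of
measure and the optimal stopping method of Darling, Liggett and Taylor \cite{DLT}.

We end with applications. In Section~\ref{sec_appl} we solve the problem of the two
procedures in closed form. We also find the optimal tail, in the sense of
(\ref{eq_intro}), for exact sampling from normalized importance weights of unknown
law. In Section~\ref{sec_mg} we return to martingale bounds. With independent copies
and computable conditional expectations, neither the ordering nor the reverse
direction of time in \cite[Theorem~2.5]{LKPR} is needed for an $s$-coin to exist.
Giving up either one can force an infinite expected number of copies.

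\section{Simulation of Events from Crossing Bounds}\label{sec_theory}

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Superscripts label independent
copies of the input, and $G_0\sim U(0,1)$ is independent of all of them. The running
times below are governed by the following identity.

\begin{lemma}\label{lemma_ladder}
Let $X^1,X^2,\dots$ be iid and integrable with $X^1\le1$. Put $S_n=X^1+\dots+X^n$
and $T=\inf\{n\ge1:S_n<G_0\}$. Then
$$\PP(T>n)=\E\,(S_n/n)^+\quad\textrm{for } n\ge1,\qquad\textrm{and}\qquad
\PP(T=\infty)=(\E X^1)^+ .$$
\end{lemma}
\begin{proof}
Let $m_n=\min\{S_1,\dots,S_n\}$ and $m_0=0$. Since $m_n\le1$, we have
$\PP(T>n)=\E\,m_n^+$. Splitting off the first step gives
$\E\,m_n=\E X^1-\E\,m_{n-1}^-$. Kac's formula (\cite{Kac}, see also \cite{Spitzer})
states that $\E\,m_n^-=\sum_{k=1}^n\E\,S_k^-/k$ for every random walk with iid
integrable steps. Hence
$$\E\,m_n^+=\E X^1+\E\,m_n^--\E\,m_{n-1}^-=\frac{\E S_n+\E S_n^-}{n}
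=\frac{\E S_n^+}{n}.$$
The second claim follows because $S_n/n\to\E X^1$ in $L^1$.
\end{proof}

We begin with two unbiased estimators $L$ and $U$ of $s$, such that $L\ge0$ and
$U\le1$. They may be dependent or independent, $L$ may exceed $1$, and $U$ may be
negative.

\begin{alg}\label{alg_1}~\\
1. draw $G_0$; put $n:=1$ and $S:=0$;\\
2. obtain a new copy $(L^n,U^n)$;\\
3. if $S+1-L^n<G_0$, output $C:=1$ and STOP;\\
4. if $S+U^n-L^n<G_0$, output $C:=0$ and STOP;\\
5. put $S:=S+U^n-L^n$ and $n:=n+1$, and GOTO 2.
\end{alg}

Its validity will be a special case of a result for sequences. Let $L_n$ and $U_n$
satisfy
\begin{eqnarray}
&&0=L_0\le L_1\le L_2\le\cdots\qquad\textrm{and}\qquad
1=U_0\ge U_1\ge U_2\ge\cdots,\label{assu_mono}\\
&&\E\,L_n=l_n\nearrow s\qquad\textrm{and}\qquad\E\,U_n=u_n\searrow s.
\label{assu_mean}
\end{eqnarray}
By monotone convergence, the limits $L_\infty$ and $U_\infty$ are integrable with
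mean $s$. So the limiting gap $D=U_\infty-L_\infty$ satisfies $D\le1$ and $\E D=0$.
We say that the bounds \emph{cross} if $\PP(L_n>U_n)>0$ for some $n$. This happens
exactly when $D$ is not almost surely zero. From now on
\begin{equation}\label{eq_T}
S_n=D^1+\dots+D^n,\qquad T=\inf\{n\ge1:S_n<G_0\},
\end{equation}
so that $\PP(T>n)=d_n$ by Lemma~\ref{lemma_ladder}.

\begin{lemma}\label{lemma_dn}
We have $d_n\to0$, and $nd_n$ is nondecreasing. If the bounds cross, then
$\inf_{n\ge1}\sqrt n\,d_n>0$. If $\sigma^2=\E D^2\in(0,\infty)$, then
$d_n\sim\sigma/\sqrt{2\pi n}$.
\end{lemma}
\begin{proof}
The first claim is contained in Lemma~\ref{lemma_ladder}. The second holds because
$S_n^+$ is a submartingale. For the third, let $\tilde S_n$ be an independent copy
of $S_n$, with steps $\tilde D^i$. Then $S_n-\tilde S_n$ has the law of
$\sum_i\epsilon_i|D^i-\tilde D^i|$, where the $\epsilon_i$ are independent fair
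signs. By Jensen's inequality given the signs,
$$4nd_n=2\,\E|S_n|\ge\E|S_n-\tilde S_n|\ge
\E|D^1-\tilde D^1|\;\E|\epsilon_1+\dots+\epsilon_n|,$$
and the right side is of order $\sqrt n$. The last claim follows from the central
limit theorem, since $S_n/\sqrt n$ is bounded in $L^2$.
\end{proof}

For sequences the time $T$ cannot be computed, because no $D^i$ is ever known. We
therefore run the copies in a staggered way. In round $n$, copy $i\le n$ is advanced
to its term $n-i+1$. The algorithm stores the current gap $\Delta^i$ of each copy,
and $M$ always denotes the current value of $\min_k(\Delta^1+\dots+\Delta^k)$, where
$k$ ranges over the copies opened so far.

\begin{alg}\label{alg_2}~\\
1. draw $G_0$; put $n:=1$;\\
2. open copy $n$; put $\Delta^n:=1$ and $i:=1$;\\
3. put $t:=n-i+1$ and obtain $L^i_t$ and $U^i_t$;\\
4. subtract $L^i_t-L^i_{t-1}$ from $\Delta^i$; if $M<G_0$, output $C:=1$ and STOP;\\
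5. subtract $U^i_{t-1}-U^i_t$ from $\Delta^i$; if $M<G_0$, output $C:=0$ and STOP;\\
6. if $i<n$, put $i:=i+1$ and GOTO 3;\\
7. put $n:=n+1$ and GOTO 2.
\end{alg}

Let $N$ be the round in which the algorithm stops. It is also the number of copies
opened. If both sequences are constant from the first term on, then
Algorithm~\ref{alg_2} is Algorithm~\ref{alg_1} and $N=T$.

\begin{thm}\label{thm_valid}
Under (\ref{assu_mono}) and (\ref{assu_mean}), Algorithm~\ref{alg_2} stops almost
surely and $\PP(C=1)=s$. For $1\le t\le n$,
\begin{equation}\label{eq_tail}
d_n\;\le\;\PP(N>n)\;\le\;d_{n-t+1}+u_t-l_t .
\end{equation}
If the bounds cross and $u_n-l_n=o(n^{-1/2})$, then $\PP(N>n)\sim d_n$.
\end{thm}
\begin{proof}
Let the updates in steps 4 and 5 go on forever, whatever the value of $G_0$. Give
unopened copies the gap $1$, which does not affect $M$. Then $M$ starts at $1$, never
increases, and is independent of $G_0$.

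We always have $\Delta^i\ge D^i$. Hence $N\ge T$, which is the first inequality in
(\ref{eq_tail}). For the second put $m=n-t+1$. After round $n$ we have
$\Delta^i\le U^i_t-L^i_t$ for all $i\le m$. Lemma~\ref{lemma_ladder} with
$X^i=U^i_t-L^i_t$ gives
$$\PP(N>n)\le\E\Big(\frac1m\sum_{i=1}^m(U^i_t-L^i_t)\Big)^+\le d_m+u_t-l_t,$$
because $U_t-L_t-D$ is nonnegative with mean $u_t-l_t$. Taking $t=\lceil n/2\rceil$
shows that $N<\infty$ almost surely.

To identify the law of the output, let $M'=\min_{k\ge2}(\Delta^2+\dots+\Delta^k)$.
At all times $M=\Delta^1+\min\{0,M'\}$, that is,
\begin{equation}\label{eq_balance}
M^+-M^-=\Delta^1-(M')^-.
\end{equation}
Consider only the executions of step 4 in rounds $1,\dots,n$. Let $\alpha_n$ be the
total decrease of $M^+$ that they cause. Let $\beta_n$ and $\beta_n'$ be the total
increases of $M^-$ and of $(M')^-$ that they cause, with $\beta_0=0$. These
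executions decrease $\Delta^1$ by $L^1_n$ in total, so (\ref{eq_balance}) gives
$$\alpha_n+\beta_n=L^1_n+\beta'_n .$$
Rounds $1,\dots,n$ act on copies $2,3,\dots$ exactly as rounds $1,\dots,n-1$ act on
copies $1,2,\dots$. Thus $\beta_n'$ has the law of $\beta_{n-1}$. By induction all
these nonnegative variables are integrable. Since $\beta_n\ge\beta_{n-1}$,
$$\E\,\alpha_n=l_n-\E(\beta_n-\beta_{n-1})\le l_n .$$
An update that moves $M$ from $x$ to $y$ is the one that stops the algorithm if and
only if $y<G_0\le x$. Given the copies, this has probability $x^+-y^+$. Therefore
$$\PP(C=1,\;N\le n)=\E\,\alpha_n\le l_n\le s.$$
The same argument for step 5 gives $\PP(C=0,\;N\le n)\le1-u_n\le1-s$. The sum of the
two probabilities tends to $1$, so $\PP(C=1)=s$.

For the last claim take $t=\lceil\varepsilon n\rceil$ in (\ref{eq_tail}), with
$0<\varepsilon<1$. Lemma~\ref{lemma_dn} gives $d_{n-t+1}\le d_n/(1-\varepsilon)$ and
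$u_t-l_t=o(d_n)$. Now let $\varepsilon\searrow0$.
\end{proof}

\begin{remark}\label{rem_subseq}
Conditions (\ref{assu_mono}) and (\ref{assu_mean}) pass to subsequences, and $D$ does
not change. So, given any law with crossing bounds, we can choose a subsequence along
which $\PP(N>n)\sim d_n$ at that law. The resulting algorithm is still exact at all
other laws.
\end{remark}

Theorem~\ref{thm_valid} strengthens \cite[Lemma~2.1]{LKPR}, which asks for one
estimator that respects both ends of $[0,1]$.

\begin{cor}\label{cor_two}
An $s$-coin can be simulated if and only if one can generate a nonnegative unbiased
estimator of $s$ and a nonnegative unbiased estimator of $1-s$.
\end{cor}
\begin{proof}
Use the two estimators as $L$ and $1-U$ in Algorithm~\ref{alg_1}. Conversely, an
$s$-coin $C$ provides the estimators $C$ and $1-C$.
\end{proof}

\begin{remark}
The sign conditions cannot be relaxed, for the reason behind
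\cite[Corollary~3.3]{LKPR}. Fix $\delta>0$, and let $L=U$ equal $1$ with probability
$p$ and $-\delta$ otherwise. At $p=\delta/(1+\delta)$ we have $s=0$, so an exact
algorithm outputs $1$ with probability zero. The laws of finitely many copies are
equivalent for all $p\in(0,1)$. Hence the algorithm never outputs $1$ at any such $p$.
\end{remark}

\section{A Lower Bound for the Number of Copies}\label{sec_lower}

A \emph{black box algorithm} has a random seed and access to iid copies of the input.
At each step it reads the next term of an opened copy, or opens the next copy, or
stops with an output. Its choice is a measurable function of the seed and of what it
has read. Let $K$ be the number of copies opened if it stops, and let $K=\infty$
otherwise. Reading further terms and computing are free. Let $\mathcal H_n$ be
generated by the seed, $G_0$ and the complete sequences of the first $n$ copies. Both
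$K$ and $T$ are stopping times for $(\mathcal H_n)$.

The algorithm is \emph{exact for a class} of input laws if, at each law in the class,
it stops almost surely and outputs an $s$-coin. In this section $\CC$ is any one of
the following classes of laws satisfying (\ref{assu_mono}) and (\ref{assu_mean}):
\begin{enumerate}
\item[(a)] all such laws;
\item[(b)] pairs of estimators, i.e.\ sequences constant from the first term on;
\item[(c)] sequences with values in $[0,1]$;
\item[(d)] sequences with values in $\{0,1\}$.
\end{enumerate}
We also allow $\CC$ to be the subclass of any of these in which $(L_n)$ and $(U_n)$
are independent. Every such class contains laws with $s=0$ and with $s=1$, so an
exact algorithm has $K\ge1$ almost surely.

We first show that an exact algorithm must run forever, with a definite probability,
on inputs whose expected gap does not close.

\begin{lemma}\label{lemma_open}
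Let an algorithm be exact for $\CC$. Let the law $\QQ$ meet all the requirements of
$\CC$, except that (\ref{assu_mean}) is replaced by
$l:=\E_\QQ L_\infty<u:=\E_\QQ U_\infty$. Then $\QQ(K=\infty)\ge u-l$.
\end{lemma}
\begin{proof}
Note that $0\le l<u\le1$. We show that under $\QQ$ the algorithm outputs $1$ with
probability at most $l$. To do so we alter the upper sequence of each copy, using a
coin $\xi$ independent of everything else, so as to get a member of $\CC$ with $s=l$.
Both alterations below preserve independence of the two sequences.

In cases (a) and (b), let $\xi$ be an $\varepsilon$-coin and replace $U_t$ by
$U_t-(u-l)\xi/\varepsilon$ for all $t\ge1$. The first $n$ copies are unchanged with
probability at least $1-n\varepsilon$. Hence
$\QQ(C=1,\;K\le n)\le l+n\varepsilon$. Let $\varepsilon\searrow0$ and then
$n\to\infty$.

In cases (c) and (d), let $\xi$ be an $(l/u)$-coin and replace $U_t$ by $\xi U_t$ for
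all $t>m$. A run that reads no term beyond the $m$-th is unchanged. Under $\QQ$,
such runs with output $1$ therefore have probability at most $l$. A run that stops
reads finitely many terms, so we may let $m\to\infty$.

The map $(L_n,U_n)\mapsto(1-U_n,1-L_n)$ preserves $\CC$ and exchanges $s$ with $1-s$.
By symmetry the output is $0$ with probability at most $1-u$. Adding the two bounds
proves the lemma.
\end{proof}

Now fix a law $\PP$ with crossing bounds. Since $D\le1$, the function
$\varphi(\theta)=\E\,e^{\theta D}$ is finite for $\theta\ge0$. Since $D$ has mean
zero and is not constant, $\varphi$ increases continuously and strictly from $1$ to
$\infty$. For $\theta>0$ let $\PP_\theta$ be the law under which the copies are iid,
each with density $e^{\theta D}/\varphi(\theta)$ with respect to its original law.
The law of the seed and of $G_0$ stays the same. We have
$\E_\theta D=\varphi'(\theta)/\varphi(\theta)>0$.

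The next lemma is purely about the random walk (\ref{eq_T}). The device of
representing a discounted payoff through the minimum of a killed walk comes from
\cite{DLT}.

\begin{lemma}\label{lemma_stop}
Let $\theta>0$ and $z=1/\varphi(\theta)$. Let $K\ge1$ be a stopping time such that
\begin{equation}\label{eq_constraint}
\PP_\theta(K=\infty)\ge\E_\theta D .
\end{equation}
If $\theta\le1$, then $1-\E z^K\ge(1-\theta)(1-\E z^T)$. If $D$ is integer valued,
then $\E z^K\le\E z^T$, whatever the value of $\theta$.
\end{lemma}
\begin{proof}
Lemma~\ref{lemma_ladder}, applied under $\PP_\theta$, gives
$\PP_\theta(T=\infty)=\E_\theta D$. So (\ref{eq_constraint}) says that
\begin{equation}\label{eq_compare}
\PP_\theta(K<\infty)\le\PP_\theta(T<\infty).
\end{equation}
We now work under $\PP$. Let $\Gamma$ be independent of everything else, with
$\PP(\Gamma\ge n)=z^n$ for $n\ge0$. With $S_0=0$, put
$$g(y)=1-e^{\theta y},\qquad c=\E\exp\Big(\theta\min_{0\le k\le\Gamma}S_k\Big)>0 .$$
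For a stopping time $\tau\ge1$ define $Y_\tau=\min_{\tau\le k\le\Gamma}S_k$ on
$\{\tau\le\Gamma\}$. Given $\Gamma\ge n$, the variable
$\min_{n\le k\le\Gamma}(S_k-S_n)$ is independent of $\mathcal H_n$, and its law is
the unconditional law of $\min_{0\le k\le\Gamma}S_k$. Moreover $z^ne^{\theta S_n}$ is
the density of $\PP_\theta$ on $\mathcal H_n$. Hence
\begin{eqnarray}
\E\big(g(Y_\tau);\;\tau\le\Gamma\big)
&=&\sum_{n\ge1}z^n\,\E\big(1-c\,e^{\theta S_n};\;\tau=n\big)\nonumber\\
&=&\E z^\tau-c\,\PP_\theta(\tau<\infty).\label{eq_payoff}
\end{eqnarray}

Let $Y=\min_{1\le k\le\Gamma}S_k$ on $\{\Gamma\ge1\}$, and note that $Y\le1$. On
$\{K\le\Gamma\}$ we have $Y_K\ge Y$. As $g$ is decreasing and $g(0)=0$,
\begin{equation}\label{eq_K}
\E\big(g(Y_K);\;K\le\Gamma\big)\le\E\big(g(Y);\;\Gamma\ge1,\;Y\le0\big).
\end{equation}
On the other hand $\{T\le\Gamma\}=\{\Gamma\ge1,\;Y<G_0\}$. On this event $Y_T=Y$,
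because the walk is at least $G_0$ at times $1,\dots,T-1$. Integrating out $G_0$,
\begin{equation}\label{eq_Tpay}
\E\big(g(Y_T);\;T\le\Gamma\big)=\E\big(g(Y);\;\Gamma\ge1,\;Y\le0\big)-R,
\end{equation}
where
$$R=\E\big((e^{\theta Y}-1)(1-Y);\;\Gamma\ge1,\;0<Y<1\big).$$
From (\ref{eq_payoff}), (\ref{eq_K}), (\ref{eq_Tpay}) and then (\ref{eq_compare}) we
obtain
$$\E z^K\le\E z^T+R+c\,\big(\PP_\theta(K<\infty)-\PP_\theta(T<\infty)\big)
\le\E z^T+R.$$

If $D$ is integer valued, then $R=0$. If $\theta\le1$ and $0<y<1$, then
$e^{\theta y}-1\le\theta(e^y-1)\le\theta y/(1-y)$. In that case
$$R\le\theta\,\E(Y^+;\;\Gamma\ge1)=\theta\,\PP(T>\Gamma\ge1)
\le\theta\,\PP(T>\Gamma)=\theta\,(1-\E z^T),$$
which completes the proof.
\end{proof}

\begin{thm}\label{thm_lower}
Let a black box algorithm be exact for $\CC$, and let $\PP\in\CC$ be any law with
crossing bounds. Then for $0<\theta\le1$ and $z=1/\E\,e^{\theta D}$,
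\begin{equation}\label{eq_main}
\sum_{n\ge0}z^n\,\PP(K>n)\;\ge\;(1-\theta)\sum_{n\ge0}z^nd_n .
\end{equation}
If $D$ is integer valued, then (\ref{eq_main}) holds for every $z\in(0,1)$ and
without the factor $1-\theta$.
\end{thm}
\begin{proof}
The density $e^{\theta D}/\varphi(\theta)$ is bounded, and it is a product of a
function of $U_\infty$ and a function of $L_\infty$. So $\PP_\theta$ retains
integrability, all almost sure properties of the input, and independence of the two
sequences if they were independent. Since $\E_\theta D>0$, Lemma~\ref{lemma_open}
applies to $\QQ=\PP_\theta$. It gives (\ref{eq_constraint}) for every $\theta>0$. Now
use Lemma~\ref{lemma_stop} and the identity
$1-\E z^\tau=(1-z)\sum_{n\ge0}z^n\PP(\tau>n)$ for $\tau=K$ and $\tau=T$.
\end{proof}

As $z\nearrow1$ we have $\theta\searrow0$, which gives (\ref{eq_intro}). We record
the consequences for tails and moments.

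\begin{cor}\label{cor_tails}
Under the assumptions of Theorem~\ref{thm_lower} the following hold.
\begin{enumerate}
\item[(i)] $\limsup_{n\to\infty}\PP(K>n)/d_n\ge1$.
\item[(ii)] If $0<a<1$ and $\E\,T^a=\infty$, then $\E K^a=\infty$. In particular
$\E\sqrt K=\infty$.
\item[(iii)] If $\sigma^2=\E D^2<\infty$, then
$$\limsup_{n\to\infty}\sqrt n\;\PP(K>n)\ge\frac{\sigma}{\sqrt{2\pi}},\qquad
\liminf_{n\to\infty}\sqrt{n\log n}\;\PP(K>n)\ge\frac{\sigma}{e}.$$
\end{enumerate}
\end{cor}
\begin{proof}
(i) By Lemma~\ref{lemma_dn}, $\sum_nd_n=\infty$. So a bound
$\PP(K>n)\le(1-\varepsilon)d_n$ for all large $n$ would contradict (\ref{eq_main}) as
$z\nearrow1$.

(ii) Up to a constant, $x^a$ equals
$\int_0^\infty(1-e^{-\lambda x})\lambda^{-1-a}\,\mathrm d\lambda$. For
$0<\lambda\le\log\varphi(1/2)$ the theorem gives
$1-\E e^{-\lambda K}\ge\frac12(1-\E e^{-\lambda T})$, and larger $\lambda$ contribute
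a bounded amount. This proves the first claim. By Lemma~\ref{lemma_dn},
$\E\sqrt T=\infty$.

(iii) The first bound follows from (i) and Lemma~\ref{lemma_dn}. For the second, use
(\ref{eq_constraint}), $\varphi\ge1$ and H\"older's inequality. For $q>1$ they give
$$\frac{\varphi'(\theta)}{\varphi(\theta)}\le\PP_\theta(K>n)
\le\E\big(e^{\theta S_n};\;K>n\big)\le\varphi(q\theta)^{n/q}\,\PP(K>n)^{1-1/q}.$$
By dominated convergence $\varphi''(x)\to\sigma^2$ as $x\searrow0$, so
$\varphi'(x)\sim\sigma^2x$ and $\log\varphi(x)\sim\sigma^2x^2/2$. Choose $q=\log n$
and $\theta=1/(\sigma\sqrt{n\log n})$. Then $\varphi(q\theta)^{n/q}\to e^{1/2}$.
Hence $\PP(K>n)^{1-1/q}\ge x_n$, where $x_n\sim e^{-1/2}\sigma/\sqrt{n\log n}$.
Finally $\PP(K>n)\ge x_n\,x_n^{1/(q-1)}$ and $x_n^{1/(q-1)}\to e^{-1/2}$.
\end{proof}

\begin{remark}
The constant $1$ in (i) is attained at every law with crossing bounds, by
Remark~\ref{rem_subseq}. For pairs of estimators, Algorithm~\ref{alg_1} attains it at
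all these laws at once.
\end{remark}

\section{Application to Halting Procedures and Importance Weights}\label{sec_appl}

\subsection{Two procedures that may not halt}

Consider two randomized procedures that halt with probabilities $s$ and $1-s$. We
can run independent copies step by step, and we observe only whether they have
halted. Nothing is known about the laws of the halting times. Let $L_t$ indicate that
the first procedure halts within $t$ steps, and let $U_t$ indicate that the second
does not. This is class (d) with independent sequences.

Here Algorithm~\ref{alg_2} needs no auxiliary randomness. It starts pairs of runs one
after another and waits until, for some $k$, the first $k$ pairs have produced $k$
halts. It then reports which procedure halted last. By Theorem~\ref{thm_valid} this
is the first procedure with probability exactly $s$.

\begin{prop}\label{prop_halt}
Fix two procedures as above with $s\in(0,1)$, and let $z\in(0,1)$. Over all black box
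algorithms that are exact for every such pair of procedures,
$$\sup\E z^K=\frac{1+z}{2}-\frac12\sqrt{(1-z)\big(1-(1-2s)^2z\big)}.$$
The smallest possible value of $\limsup_n\sqrt n\,\PP(K>n)$ is $\sqrt{s(1-s)/\pi}$.
\end{prop}
\begin{proof}
The gap $D$ takes each of the values $\pm1$ with probability $v=s(1-s)$, and it is
$0$ otherwise. Theorem~\ref{thm_lower} gives $\E z^K\le\E z^T$. Conversely, apply
Algorithm~\ref{alg_2} to $(L_{n+j},U_{n+j})_{n\ge1}$. By (\ref{eq_tail}) with $t=1$,
its tail is at most $d_n+u_{j+1}-l_{j+1}$. Letting $j\to\infty$ shows that the
supremum equals $\E z^T$.

Let $F\in(0,1)$ be the generating function, at $z$, of the time the walk needs to
descend by one. Then $F=z(v+(1-2v)F+vF^2)$, so
$$2vzF=1-z+2vz-\sqrt{(1-z)(1-z+4vz)}.$$
Substituting in $\E z^T=(1-v)z+vzF$ gives the formula. The last claim follows from
Corollary~\ref{cor_tails}(iii) and Remark~\ref{rem_subseq}, with $\sigma^2=2v$.
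\end{proof}

\subsection{Exact sampling without a bound on the weights}

Let $(Z^i,W^i)$ be iid, where $Z$ takes values in a Polish space with at least two
points, $W\ge0$ and $\E W=1$. We want a draw from $\pi(A)=\E(W;\,Z\in A)$. With a
known bound on $W$, rejection sampling has geometric tails. When the proposal and
target laws are known, greedy rejection sampling \cite{HJMR} needs no bound. For
unbounded and unnormalized weights, \cite{DJKW} studies importance sampling and the
independence sampler. Here the algorithm sees only the pairs $(Z^i,W^i)$ and knows
that the weights have mean one. Put $D=1-W$, so that
$$T=\inf\{n\ge1:W^1+\dots+W^n>n-G_0\}.$$
The first claim below is the extra head rule of \cite{HP} with general weights. The
second shows that this rule is an optimal sampler.

\begin{prop}\label{prop_is}
The point $Z^T$ has law $\pi$. Conversely, suppose that a black box algorithm outputs
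a draw from $\pi$ at every law of $(Z,W)$ as above. Then the conclusions of
Theorem~\ref{thm_lower} and Corollary~\ref{cor_tails} hold at every such law with
nonconstant $W$. This remains true if, in both the assumption and the conclusion, we
consider only laws under which $W$ is bounded, the bound depending on the law.
\end{prop}
\begin{proof}
Run Algorithm~\ref{alg_1} with $L=W\,\I\{Z\in A\}$ and $U=1-W\,\I\{Z\notin A\}$. Both
have mean $\pi(A)$, and $U-L=D$. The algorithm stops at time $T$ and outputs
$\I\{Z^T\in A\}$. This proves the first claim.

For the converse we need only $K\ge1$ and (\ref{eq_constraint}) for all $\theta>0$,
since the proofs in Section~\ref{sec_lower} use no other property of the algorithm.
Fix points $x\ne y$. Both point masses occur as $\pi$, so $K\ge1$. Let
$\mu=\E_\theta W<1$. Alter $\PP_\theta$ by replacing each pair, independently with
probability $\varepsilon$, by $(x,w)$, where $(1-\varepsilon)\mu+\varepsilon w=1$.
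The algorithm is exact at the altered law. Let $\varepsilon\searrow0$ as in
Lemma~\ref{lemma_open}. We find that, under $\PP_\theta$, the algorithm stops with an
output other than $x$ with probability at most $\E_\theta(W;\,Z\ne x)$. Using $(y,w)$
instead, it stops with output $x$ with probability at most $\E_\theta(W;\,Z=x)$. Thus
$\PP_\theta(K<\infty)\le\mu$, which is (\ref{eq_constraint}). If $W$ is bounded under
$\PP$, then it is bounded under every law used here.
\end{proof}

So an exact sampler that is not told the bound has $\E\sqrt K=\infty$ at every law
with bounded nonconstant weights, however close to one they are.

\section{Application to Martingale Bounds}\label{sec_mg}

We now drop monotonicity. In this section $L_n\ge0$ and $U_n\le1$ satisfy
(\ref{assu_mean}), and $\F_{k,n}$ is generated by the terms with indices from $k$ to
$n$. We consider two conditions, each for all $n\ge2$:
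\begin{eqnarray}
\E(L_{n-1}\,|\,\F_{n,\infty})\le L_n&\textrm{and}&
\E(U_{n-1}\,|\,\F_{n,\infty})\ge U_n,\label{assu_rev}\\
\E(L_n\,|\,\F_{1,n-1})\ge L_{n-1}&\textrm{and}&
\E(U_n\,|\,\F_{1,n-1})\le U_{n-1}.\label{assu_fwd}
\end{eqnarray}
As in \cite{LKPR}, the conditional expectations are assumed to be computable. Those
in (\ref{assu_rev}) are supplied together with the $n$-th term of a copy, and those
in (\ref{assu_fwd}) together with the $(n-1)$-th. Theorem~2.5 of \cite{LKPR} produces
an $s$-coin from one copy under (\ref{assu_rev}), when $L_n\le U_n$ and the
conditional expectations depend only on $(L_n,U_n)$.

\begin{cor}\label{cor_mg}
Under (\ref{assu_rev}) or (\ref{assu_fwd}), an $s$-coin can be simulated from
independent copies, whether or not $L_n\le U_n$.
\end{cor}
\begin{proof}
Let $\hat L_1=L_1$. For $n\ge2$ let the increment $\hat L_n-\hat L_{n-1}$ be
$L_n-\E(L_{n-1}|\F_{n,\infty})$ in the first case, and
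$\E(L_n|\F_{1,n-1})-L_{n-1}$ in the second. Define $\hat U_n$ from $U_n$ by the same
formulas. The new sequences satisfy (\ref{assu_mono}) and have means $l_n$ and $u_n$,
so Theorem~\ref{thm_valid} applies.
\end{proof}

\begin{remark}\label{rem_rev}
Removing only the ordering from \cite[Theorem~2.5]{LKPR} already forces
$\E\sqrt K=\infty$ at some inputs. Indeed, independent monotone $\{0,1\}$-valued
sequences form a Markov chain, so they satisfy all the other hypotheses of that
theorem. Theorem~\ref{thm_lower} holds for this class even when the conditional
expectations in (\ref{assu_rev}) are supplied. Passing to $\PP_\theta$ does not
change them, because $D$ is $\F_{n,\infty}$-measurable for every $n$. The alteration
in Lemma~\ref{lemma_open} does not change those with $n\le m$, because they are
determined by the law of the first $m$ terms.
\end{remark}

In reverse time, crossings that disappear in the limit need no further copies, as
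long as the backward transition laws are known. Let $L_n$ and $U_n$ be known
functions of an observed variable $H_n$, and let
$\mathcal G_n=\sigma(H_n,H_{n+1},\dots)$. Suppose that the law of $H_{n-1}$ given
$\mathcal G_n$ is known and depends only on $H_n$.

\begin{prop}\label{prop_uncross}
In this setting, assume (\ref{assu_rev}) with $\mathcal G_n$ in place of
$\F_{n,\infty}$, and assume that $\E(U_n-L_n)^+\to0$. Then an $s$-coin can be
simulated from one copy, and more than $n$ terms are read with probability
$\E(U_n-L_n)^+$.
\end{prop}
\begin{proof}
Start from $L_0'=0$ and $U_0'=1$, and define the following functions of $H_n$:
$$L_n^*=\E(L'_{n-1}|\mathcal G_n),\qquad U_n^*=\E(U'_{n-1}|\mathcal G_n),$$
$$L_n'=\min\{L_n,U_n^*\},\qquad U_n'=\max\{U_n,L_n'\}.$$
By construction $L_n'\le L_n$, $U_n'\ge U_n$ and $L_n'\le U_n'$. Used at index $n-1$,
these give $L_n^*\le L_n$, $U_n^*\ge U_n$ and $L_n^*\le U_n^*$; for $n=1$ this is
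immediate. Considering the cases $L_n\le U_n$ and $L_n>U_n$, we get
$$L_n^*\le L_n'\le U_n'\le U_n^*\qquad\textrm{and}\qquad U_n'-L_n'=(U_n-L_n)^+.$$
The rest is the argument of \cite[Theorem~2.5]{LKPR}. At stage $n$, with fresh
randomness, output $1$, continue, or output $0$, with probabilities proportional to
$L_n'-L_n^*$, $U_n'-L_n'$ and $U_n^*-U_n'$. By induction, given $\mathcal G_n$, stage
$n$ is reached with probability $U_n^*-L_n^*$ and passed with probability
$U_n'-L_n'$. This gives the tail, and so termination. The output is $1$ by stage $n$
with probability $\sum_{k\le n}\E(L_k'-L_k^*)=\E L_n'\le s$. Likewise it is $0$ with
probability at most $1-s$. Hence the output is an $s$-coin.
\end{proof}

For the Bernoulli factory, $H_n$ is the number of heads in $n$ tosses. The reverse
submartingale $U_n-L_n$ has means tending to $0$, so it converges in $L^1$. Its limit
is $0$ by the Hewitt--Savage law. Thus the condition $0\le a(n,k)\le b(n,k)\le1$ on
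the coefficients in \cite[Proposition~3.1]{LKPR} can be replaced by $a(n,k)\ge0$ and
$b(n,k)\le1$, and the two envelopes can be designed separately.

Our last example shows that the direction of time matters, even for ordered bounds
that converge as fast as we like.

\begin{prop}\label{prop_fwd}
Let $\varepsilon_1,\varepsilon_2,\dots$ be positive. There is a class of laws
satisfying (\ref{assu_mean}), (\ref{assu_fwd}), $0\le L_n\le U_n\le1$ and
$u_n-l_n\le\varepsilon_n$, such that every black box algorithm exact for the class
has $\E K=\infty$ at each of its members.
\end{prop}
\begin{proof}
Choose $\eta_k>0$ with $\sum_{k\ge n}\eta_k\le\min\{\varepsilon_n,1/2\}$ for all
$n\ge1$. Let $J=k$ with probability $\eta_k$, and let $J=\infty$ otherwise. Put
$r_n=\PP(J<\infty\,|\,J>n)$. For each sequence $b=(b_k)$ of zeros and ones define
$$(L_n,U_n)=\left\{\begin{array}{lll}
(0,r_n)&\textrm{if}&J>n,\\
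(0,1)&\textrm{if}&J=n,\\
(b_J,b_J)&\textrm{if}&J<n.
\end{array}\right.$$
In the three cases, the conditional expectation of the next term is $(0,r_n)$,
$(b_n,b_n)$ and $(b_J,b_J)$. So (\ref{assu_fwd}) holds. Also
$l_n=\sum_{k<n}\eta_kb_k$ and $u_n-l_n=\sum_{k\ge n}\eta_k$, so that
$s=\sum_k\eta_kb_k$.

Fix $b$ and $n$. Changing $b_n$ changes $s$ by $\eta_n$. With the same seed and the
same $J^i$, the run is unaffected unless it reads the $n$-th term of a copy with
$J^i=n$. This event must therefore have probability at least $\eta_n$.

Let $A_i$ be the event that the algorithm asks for the $n$-th term of copy $i$ when
$J^i$ is replaced by $\infty$. It is independent of $J^i$. On $\{J^i\ge n\}$, the
actual run asks for that term if and only if $A_i$ occurs. Hence
$\eta_n\le\sum_i\PP(A_i)\,\eta_n$. The number $K_n$ of copies read up to their $n$-th
term thus satisfies
$$\E K_n\ge\PP(J\ge n)\sum_i\PP(A_i)\ge1/2 .$$
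But $K_n\le K$, and $K_n\to0$ almost surely because the algorithm stops. By dominated
convergence, $K$ cannot be integrable.
\end{proof}

\end{document}
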